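# Batch-Speculate-Commit: On the Cost of Executing Blocks without Declared Read/Write Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hay and Friedman showed that a block of equal-length transactions with known read/write sets can be scheduled by coloring its conflict graph. With $n$ transactions, $m$ cores and $\chi$ colors, this takes at most $n/m+\chi$ rounds. Many blockchains do not know these sets, and discover conflicts by speculative execution. We study what this costs. Transactions are unit-time black boxes with arbitrarily many state-dependent accesses. The runtime may reorder them and run them on any values. We count execution rounds, and do not count the scheduler's own computation.

For $m,\chi\le n$, we prove that the optimal worst-case latency of a deterministic runtime is $\min\{n,\,n\chi/m\}$, up to polylogarithmic factors in $n$. Thus a block creator can force nearly sequential execution of a block that declared sets would finish in $O(\sqrt n)$ rounds.

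A common coin that is independent of the block changes the answer. We give a runtime that learns from discarded runs and takes $O((n/m)\log 2\chi+\chi m\log^2 n)$ expected rounds. This is optimal up to polylogarithmic factors when $n\ge\chi m^2$.

Finally, when $C\log(nm)\le\chi\le n/4$ for a suitable constant $C$, even a randomized runtime needs $\Omega(\chi\log(n/\chi))$ expected rounds. This is tight for $m\ge n$.

## 1 Introduction

The validators of a blockchain must agree on the outcome of each block, but any common serial order of its transactions will do. Hay and Friedman [13] built their *Batch-Schedule-Execute* paradigm on this freedom. They observed that a block creator who dictates the order can destroy almost all parallelism. Their remedy is to let the validators derive the order from a coloring of the conflict graph. For homogeneous transactions and enough cores, the best graph schedule has latency equal to the chromatic number.

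This remedy needs to know every object that each transaction *may* access. A footnote in [13] names three sources for this information: annotations, static analysis, and speculative execution. The third differs from the other two. A speculative run shows what a transaction accesses in one state, and in the next state it may access something else.

The distinction divides deployed systems. Solana and Sui require declarations, whereas Block-STM [8] relies on speculation. Experiments suggest that conflict information helps [1]. However, existing speculative engines are particular algorithms, and most of them follow a preset order. A better engine might reorder transactions, probe hypothetical states, and remember every conflict it has seen. *Can such an engine match one that is given the read/write sets?*

We answer this question in a black-box model that allows all of these techniques. Transactions take one round each, the number of objects they access is unrestricted, and scheduling computation is free. The block has $n$ transactions, its hidden conflict graph is $\chi$-colorable, and there are $m$ cores. The table summarizes the case $n\ge\chi m^2$, with $\tilde\Theta$ hiding polylogarithmic factors in $n$.

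| Read/write sets | Runtime | Optimal worst-case speedup |
|---|---|---|
| declared | deterministic | $\Theta(m)$ |
| undeclared | deterministic | $\tilde\Theta(\lceil m/\chi\rceil)$ |
| undeclared | common coin | $\tilde\Theta(m)$ |

**Summary of Contributions.** In this model we obtain the following results.

1. We show that the performance vulnerability of [13] returns when the sets are undeclared, and that no deterministic use of reordering removes it. For all $m,\chi\le n$, every deterministic runtime needs $\Omega(\min\{n,n\chi/m\}/\log^3 n)$ rounds on some block. If $\chi\ge mn^{\varepsilon}$ for a fixed $\varepsilon>0$, it needs $\Omega(n)$ rounds. A simple greedy runtime matches these bounds up to polylogarithmic factors.
2. We show that a common coin, independent of the block, reduces the overhead on large blocks from about $\min\{m,\chi\}$ to $O(\log 2\chi)$. Our runtime takes $O((n/m)\log2\chi+\chi m\log^2n)$ expected rounds, although conflicts may change after every commit. For all $m,\chi\le n$, a coin suffices to come within a factor $O(m^{1/4}\log^2 n)$ of $n/m+\chi$.
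3. We show that a logarithmic loss survives both coins and abundant cores. If $C\log(nm)\le\chi\le n/4$, every runtime needs $\Omega(\chi\log(n/\chi))$ expected rounds on some block. For $m\ge n$ in this range, the greedy runtime is optimal up to a constant factor.

**Paper Roadmap.** §2 gives the background and §3 defines speculative runtimes. §4 proves the deterministic lower bound, §5 presents the randomized runtime, and §6 treats abundant cores. Related work appears in §7 and a discussion in §8. The longer proofs are in the appendices.

## 2 Background

### 2.1 Transactions and Conflicts

The *state* assigns a value to each object. Object names and values are binary strings. In our lower bounds, every object initially holds $0$.

A *transaction* is a deterministic decision tree. It issues finitely many reads, and the address of each may depend on the earlier answers. It then produces an *output*, consisting of writes and a result. Its *read-set* and *write-set* contain the objects that it reads or writes on some branch.

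Two transactions *conflict* if the write-set of one meets the read-set or write-set of the other. The *conflict graph* $G$ of a block $\mathcal T$ joins the conflicting pairs. The block is *$\chi$-colorable* if $G$ is. Throughout, $n=|\mathcal T|\ge2$ and $1\le\chi\le n$. We write $\log$ for base 2 and measure entropy in nats.

### 2.2 Scheduling with Declared Sets

Transactions are homogeneous in the sense of [13]: each run takes one round. If $G$ is known, we can color it and execute the classes in turn, $m$ transactions at a time. This takes at most $n/m+\chi$ rounds, which is our benchmark. As in [13], latency does not include the computation of the schedule.

## 3 Generic Speculative Runtime Framework

**Definition 1 (Speculative Runtime).** A *runtime* knows $n$, $m$, $\chi$ and the initial state, but cannot inspect the transactions. In each round:

1. It names at most $m$ *runs* of transactions, with repetitions allowed.
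2. It answers their reads with values of its choice. It sees the addresses, and may interleave the runs adaptively.
3. At the end of the round, it receives the outputs of these runs.

Eventually it announces an order of $\mathcal T$, together with every transaction's output in the serial execution that follows this order. The announcement must be correct on every $\chi$-colorable block. The *latency* is the number of rounds.

A *randomized* runtime also uses random bits that are independent of the block and cannot be read by transactions. It must still always be correct, and we measure its expected latency. Replicas that share these bits announce the same order.

Since reads may be answered arbitrarily, the definition allows multi-versioning, rollbacks, and trial runs on states that never occur. Every runtime needs at least $n/m$ rounds in the worst case, because it cannot know the result of a transaction that it never ran.

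**Definition 2 (Snapshot Graph).** Fix a state, and consider the run of each transaction from that state. The *snapshot graph* $H$ joins two transactions if, in these runs, one writes an object that the other reads or writes.

Always $H\subseteq G$, and running a set $X$ from the state reveals $H[X]$. An independent set of $H$ can be *committed*: we append it to the order and apply its writes. Indeed, executing its members serially reproduces their runs. Uncommitted transactions are *pending*.

The *greedy runtime* runs $m$ pending transactions from the current state, or all of them if fewer remain. It commits a maximum independent set among them and repeats.

**Lemma 3.** *The greedy runtime takes at most $\min\{n,\ n\chi/m+\chi\ln(n/\chi)+\chi+1\}$ rounds.*

*Proof.* Each round commits at least one transaction, and at least a $1/\chi$ fraction of those it runs. So at most $n\chi/m$ rounds use all $m$ cores. After $\lceil\chi\ln(n/\chi)\rceil$ further rounds, at most $\chi$ transactions remain. ∎

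## 4 The Performance Vulnerability

The greedy runtime remembers nothing about past conflicts. We now show that a deterministic runtime can gain very little over it.

**Theorem 4.** *Let $\beta\ge2$ and $\lambda$ be integers with $\beta^\lambda\ge n^2$ and $6\beta^2\lambda^2\le\chi\le n$. For every deterministic runtime with $m$ cores, there is a $\chi$-colorable block on which its latency is at least*
$$\frac{n}{4\lambda^2\,\lceil 36\beta^2\lambda m/\chi\rceil}.$$

**Corollary 5.** *For $m,\chi\le n$, the optimal worst-case deterministic latency lies between*
$$\Omega\big(\min\{n,n\chi/m\}/\log^3n\big)\quad\text{and}\quad O\big(\min\{n,n\chi/m\}\log n\big).$$
*For fixed $\varepsilon\in(0,1)$, large $n$ and $\chi\ge mn^\varepsilon$, it is $\Omega(\varepsilon^2n)$.*

*Proof.* The upper bound is Lemma 3. For the lower bound take $\beta=2$ and $\lambda=\lceil2\log n\rceil$. If $\chi<24\lambda^2$, the bound $n/m$ suffices, and otherwise Theorem 4 applies. For the last claim take $\beta=\lceil n^{\varepsilon/3}\rceil$ and $\lambda=\lceil6/\varepsilon\rceil$. ∎

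For example, with $m=n^{0.49}$ and $\chi=n^{0.51}$, declared sets give speedup $\Omega(m)$. No deterministic speculative runtime guarantees more than a constant speedup.

### 4.1 Spoiling Batches with Few Colors

The block creator simulates the runtime and inserts conflicts among the transactions that run together. The difficulty is to keep $G$ colorable. Turning every batch into a clique adds up to $m-1$ neighbors per run, so a degree bound supports only about $\chi/m$ runs per transaction. A single secret coloring does not work either, since the runtime can learn it.

We keep many colorings alive at once. When a batch contains many transactions of one color in some coloring, those transactions give up that coloring. All other transactions keep it.

Set
$$d=\Big\lfloor\frac{\chi}{6\beta^2\lambda^2}\Big\rfloor,\qquad D=\beta d,\qquad p=6\beta\lambda D,\qquad q=\lfloor\lambda d/2\rfloor .$$
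Then $\lambda p\le\chi$. Since $\lambda\ge2$ and $d\ge1$, we also have $q\ge\lambda d/3\ge\chi/(36\beta^2\lambda)$.

Given maps $c_1,\dots,c_D:\mathcal T\to[p]$, call a pair $(v,j)$ *crowded in* a set $I$ if $v\in I$ and at least $2\lambda$ members of $I$ have color $c_j(v)$ under $c_j$.

**Lemma 6.** *There are maps $c_1,\dots,c_D$ with the following properties.*

- *(P1) In every set of at most $q$ transactions, fewer than $4\lambda q$ pairs are crowded.*
- *(P2) Every set $J$ of $2\lambda^2+1$ transactions satisfies $\sum_j(|J|-|c_j(J)|)<\lambda|J|$.*

Random maps work, as shown in Appendix A.

**Lemma 7.** *There is an online rule that answers each batch $I\subseteq\mathcal T$, $|I|\le q$, with a graph on $I$, such that:*

1. *The union of all the answers is $\chi$-colorable.*
2. *After fewer than $n/(4\lambda^2)$ batches, $\mathcal T$ cannot be covered by choosing one independent set from each answer.*

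*Proof.* Initially every transaction $v$ is *active* and has $\mathrm{Lost}(v)=\emptyset$. Given $I$, each active $v\in I$ adds to $\mathrm{Lost}(v)$ all indices $j$ for which $(v,j)$ is crowded in $I$. If this would make $|\mathrm{Lost}(v)|>d$, then $v$ instead *retires* permanently and $\mathrm{Lost}(v)$ stays unchanged.

The answer joins two still active transactions $u,v\in I$ unless $c_j(u)=c_j(v)$ for some $j\notin\mathrm{Lost}(u)\cup\mathrm{Lost}(v)$. Retired transactions receive no new edges.

(*Colorability.*) Consider the final sets $\mathrm{Lost}(v)$, each of size at most $D/\beta$. Choose $\lambda$ indices independently and uniformly from $[D]$. A given transaction has lost all of them with probability at most $\beta^{-\lambda}\le n^{-2}$. So for some choice, every $v$ has a chosen index $j(v)\notin\mathrm{Lost}(v)$.

Color $v$ by the pair $(j(v),c_{j(v)}(v))$. This uses at most $\lambda p\le\chi$ colors. Two transactions of the same color agree at an index that neither ever lost, so they were never joined.

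(*No cover.*) Suppose that an answer has an independent set $J$ of $2\lambda^2+1$ still active transactions. Every pair in $J$ agrees at an index $j$ that is not crowded for them. So the pair lies in a $c_j$-class of $J$ of some size $x<2\lambda$. Such a class contains $\binom x2\le\lambda(x-1)$ pairs. Therefore
$$\lambda^2|J|=\binom{|J|}2\le\lambda\sum_j\big(|J|-|c_j(J)|\big),$$
contradicting (P2). Hence each independent set contains at most $2\lambda^2$ transactions that never retire. Together, the chosen sets contain fewer than $n/2$ of them.

By (P1), the batches contain fewer than $nq/\lambda\le nd/2$ crowded pairs in total. Each retired transaction accounts for more than $d$ of these, so fewer than $n/2$ transactions retire. Some transaction is therefore uncovered. ∎

### 4.2 From Graphs to Transactions

*Proof of Theorem 4.* We build a partial decision tree for each transaction while simulating the runtime. All trees start empty.

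In round $i$, split the distinct transactions named by the runtime into at most $\lceil m/q\rceil$ batches of size at most $q$. Feed them to Lemma 7, and let $H_i$ be the union of the answers. Create a new object $x_{i,e}$ for each edge $e$ of $H_i$.

A run of $v$ follows the tree of $v$ as it stood at the start of the round. If it arrives at a leaf, it produces that leaf's output. Otherwise it leaves the tree, and then it does the following:

1. It reads the objects $x_{i,e}$ with $v\in e$, in a fixed order, whatever the answers are.
2. It writes a value $z_i$ to all these objects and returns $0$.

We choose $z_i$ at the end of the round, different from every value that the runtime served in that round. We then add the new paths to the trees and say that their leaves were *born in round $i$*. Several runs of $v$ in one round give consistent paths, because step 1 ignores its answers.

Simulate $T$ rounds, where $T$ is the largest integer with $T\lceil m/q\rceil<n/(4\lambda^2)$. For $b\in\{0,1\}$, complete the trees to a block $B_b$ in which a run that leaves its tree stops, writes nothing, and returns $b$. Both blocks are consistent with the simulation. Only the endpoints of $e$ ever access $x_{i,e}$. So both conflict graphs lie in $\bigcup_iH_i$ and are $\chi$-colorable.

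Suppose that the runtime announces an order within $T$ rounds. The serial executions of $B_0$ and $B_1$ in this order pass through the same states. The announcement is correct for both, so every transaction ends at a leaf created during the simulation.

Let $J_i$ be the set of transactions whose leaf was born in round $i$. We claim that $J_i$ is independent in $H_i$. Otherwise, take an edge $e=\{u,v\}\subseteq J_i$ with $u$ ordered first. Then $u$ writes $z_i$ to $x_{i,e}$, no third transaction writes this object, and $v$ reads $z_i$ from it. But on the path to the leaf of $v$, this read has an answer served in round $i$, which differs from $z_i$.

Thus the independent sets $J_i$ cover $\mathcal T$, contradicting Lemma 7. The latency on $B_0$ is therefore at least $T+1\ge n/(4\lambda^2\lceil m/q\rceil)$. ∎

## 5 Learning with a Common Coin

A uniformly random batch does not help much. If every snapshot graph is a balanced complete $\chi$-partite graph, only about a $1/\chi$ fraction of a large random batch can commit. The runtime has to find independent sets, while each commit may expose a different part of $G$.

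**Theorem 8.** *For every $s$ with $1\le s\le\min\{\chi^{1/2},m^{1/4}\}$, there is a randomized runtime whose expected latency on every $\chi$-colorable block is*
$$O\Big(\frac{ns}{m}\log2\chi+\frac{\chi m}{s^4}\log^2n\Big).$$

### 5.1 The Learning Runtime

The runtime works in *phases*, each of which halves the pending set $U$. Let $N$ be the size of $U$ at the start of a phase, and let $b=\lceil N/(2\chi)\rceil$.

The runtime keeps a graph $K\subseteq G$ of observed conflicts. A *candidate* is a $b$-subset of $U$ that is independent in $K$. While $|U|>N/2$, a color class of $G$ supplies a candidate.

A phase has two real parameters, a batch size $a$ and a sample size $r$, with
$$0<r\le a\le\min\{b,m\},\qquad r^2\ge2^{12}a. \tag{1}$$
Put $\rho=r/b$, $\mu=\lfloor r^2/(16a)\rfloor\ge256$ and $Z=\lceil2r\chi/m\rceil$.

For a set $X$, let $X_\rho$ retain each element independently with probability $\rho$. For a distribution $P$ on candidates, let $\hat P$ be the distribution of $I_\rho$ when $I\sim P$. Define
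$$\Phi(P)=\mathrm{Ent}(\hat P)+\frac1\mu\,\mathrm{Ent}(P).$$

**Algorithm 1 (One Phase).** While $|U|>N/2$, perform the following *step*.

1. Let $P$ maximize $\Phi$ among the distributions on the current candidates.
2. With probability $1/Z$, *probe*: run a fresh sample $S=U_\rho$ from the current state, add $H[S]$ to $K$, and discard the outputs.
3. Draw $I\sim P$, run a fresh sample $X=I_{a/b}$ from the current state, and commit a maximum independent set of $H[X]$.

A set of more than $m$ transactions is run over several rounds, all from the same state.

The two terms of $\Phi$ serve different purposes. Suppose that the batches drawn from $P$ usually contain many conflicts. A probe then removes all but an exponentially small mass of the highly conflicting candidates. If the next distribution still favors such candidates, the second term records a loss. If it avoids them, the change is visible in a small sample, and the first term records a loss. Both terms have a small range, which limits the number of such probes.

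**Lemma 9.** *Under (1), the expected number of rounds in a phase is*
$$O\Big(\frac Na+\Big(1+\frac{r\chi}m\Big)\Big(r\log n+\frac{ab}{r^2}\log2\chi\Big)\Big).$$

The proof is in Appendix B.

### 5.2 Latency

*Proof of Theorem 8.* If $m/s^3<2^{12}$, then $m^{1/4}<2^{12}$, and sequential execution meets the bound. Otherwise put $a_0=m/s$ and $r_0=m/s^2$.

Run phases with $a=\min\{a_0,b\}$ and $r=\min\{r_0,b\}$ as long as $b\ge2^{12}$. These parameters satisfy (1). Once $b<2^{12}$, execute the remaining $O(\chi)$ transactions sequentially.

In each phase $N/(2\chi)\le b\le N/\chi$, so $N/a\le Ns/m+2\chi$. Since $s^2\le\chi$, we have $1+r\chi/m\le2\chi/s^2$. If $r=r_0$, then $ab/r^2\le s^3N/(m\chi)$. Otherwise $a=r=b$ and $ab/r^2=1$. Using $s^4\le m$, Lemma 9 bounds the phase by
$$O\Big(\frac{Ns}m\log2\chi+\frac{\chi m}{s^4}\log n\Big).$$
There are $O(\log n)$ phases, and their values of $N$ sum to at most $2n$. ∎

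**Corollary 10.** *With a common coin, expected latency $O((n/m)\log2\chi+\chi m\log^2n)$ is attainable. For $n\ge\chi m^2$, this is within $O(\log^2n)$ of the lower bound $n/m$. For all $m,\chi\le n$, expected latency $O(m^{1/4}\log^2n)\cdot(n/m+\chi)$ is attainable.*

*Proof.* The first two claims follow from $s=1$. For the third, use Lemma 3 if $\chi\le m^{1/4}$. Otherwise apply Theorem 8 with $s=m^{1/4}$ and the color bound $\max\{\chi,\lceil\sqrt m\rceil\}\le2m^{1/4}\chi$. ∎

## 6 Abundant Cores

Hay and Friedman concentrate on machines with at least as many cores as transactions. There, declared sets give latency $\chi$, and the greedy runtime loses a logarithmic factor. One might hope to remove this factor by exploring many speculative histories at once.

**Theorem 11.** *There is a constant $C$ such that, whenever $C\log(nm)\le\chi\le n/4$, every randomized runtime with $m$ cores has expected latency $\Omega(\chi\log(n/\chi))$ on some $\chi$-colorable block.*

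With Lemma 3, the optimal latency in this range is $\Theta(\chi\log(n/\chi))$ when $m\ge n$. The range allows a number of cores exponential in $\chi$.

The hard block consists of nested clusters. The correspondence between the colors of two sibling clusters stays hidden until some speculative history has finished most colors in a cluster of their level. The histories prepared up to that point are then misaligned, and $\Omega(\chi)$ more rounds are needed to expose the next level. Transactions authenticate the values that they read, so invented states do not help. The proof is in Appendix C.

## 7 Related Work

Hay and Friedman [13] supply our benchmark and the idea of a block creator who attacks the scheduler. Hay, Biton and Friedman [12] measure chromatic numbers of Solana blocks, whose sets are declared.

Speculative execution of smart contracts goes back to Dickerson et al. [6]. Block-STM [8] re-executes transactions under a preset order. Aria [16] runs a batch on a snapshot and commits a subset, with reordering, and Ding, Kot and Gehrke [7] reorder batches to reduce aborts. The greedy runtime of §3 is an idealization of this approach. Calvin [22] predicts access sets by reconnaissance runs, and Sheng et al. [20] train abort predictors from execution logs.

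Anjana et al. [1] ask whether conflict specifications improve speculative execution, and give an experimental answer. Wadhwa et al. [23] prove that deciding whether a transaction uses an object is P-complete. Their result concerns inspecting one transaction, whereas ours concern repeatedly running many.

The closest theoretical work is on contention management. Guerraoui, Herlihy and Pochon [9] and Attiya et al. [2] bound competitive ratios in terms of the number of shared objects, and the latter include lower bounds. Schneider and Wattenhofer [18] relate contention management to coloring and analyze a randomized manager in terms of conflict degree. Sharma and Busch [19] treat balanced workloads. Those parameters can be large when $\chi$ is small. Our lower bounds also cover runtimes that probe arbitrary states and choose the order in hindsight. To our knowledge, Theorems 4, 8 and 11 are new.

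Several tools are borrowed. Algorithm 1 is related to the halving algorithm [15], and its analysis uses Csiszár's Pythagorean inequality [5] and Talagrand's inequality [21]. Charging progress to the entropy of a small random sample follows the argument of Katz and Trevisan [14] for locally decodable codes. Hiding how the colors of merged components correspond is a classical idea in online coloring [3, 10]. Our certificates resemble the hash labels in proofs of sequential work [17].

## 8 Discussion

In the black-box model, speculation cannot replace declarations for a deterministic validator. It needs about $\chi$ cores for each unit of guaranteed speedup. On large blocks, unpredictable shared randomness recovers nearly all of the loss. Replicas need a common schedule, but it matters that the block creator cannot foresee it.

The results have the following limits.

- **Scheduling cost.** Algorithm 1 optimizes over exponentially many candidates. It bounds execution rounds and is not a practical scheduler. We do not know whether its guarantee is attainable with polynomial local computation.
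- **Large transactions.** The lower bounds use large access sets, and Theorem 11 also uses long values. Large sets are necessary for forcing many re-executions. Suppose each transaction has at most $k$ object–mode pairs. Run together only transactions whose known pairs do not conflict, and commit those that reveal no new pair. This uses at most $k+1$ runs per transaction.
- **Black-box access.** The lower bounds do not apply to runtimes that analyze or hash the code.
- **Remaining cases.** For $n<\chi m^2$, our randomized bounds can differ by a polynomial factor. We have not treated heterogeneous lengths.

## References

1. P. S. Anjana et al. Efficient parallel execution of blockchain transactions leveraging conflict specifications. arXiv:2503.03203, 2025.
2. H. Attiya, L. Epstein, H. Shachnai, T. Tamir. Transactional contention management as a non-clairvoyant scheduling problem. PODC 2006.
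3. D. Bean. Effective coloration. *J. Symbolic Logic*, 1976.
4. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
5. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
6. T. Dickerson, P. Gazzillo, M. Herlihy, E. Koskinen. Adding concurrency to smart contracts. PODC 2017.
7. B. Ding, L. Kot, J. Gehrke. Improving optimistic concurrency control through transaction batching and operation reordering. *PVLDB*, 2018.
8. R. Gelashvili et al. Block-STM: Scaling blockchain execution by turning ordering curse to a performance blessing. PPoPP 2023.
9. R. Guerraoui, M. Herlihy, B. Pochon. Toward a theory of transactional contention managers. PODC 2005.
10. A. Gyárfás, J. Lehel. On-line and first fit colorings of graphs. *J. Graph Theory*, 1988.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
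12. Y. Hay, D. D. Biton, R. Friedman. Analyzing Solana's blocks and transactions. arXiv:2609.35171, 2026.
13. Y. Hay, R. Friedman. Batch-Schedule-Execute: On optimizing concurrent deterministic scheduling for blockchains. SRDS 2024; arXiv:2402.05535.
14. J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC 2000.
15. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
16. Y. Lu, X. Yu, L. Cao, S. Madden. Aria: A fast and practical deterministic OLTP database. *PVLDB*, 2020.
17. M. Mahmoody, T. Moran, S. Vadhan. Publicly verifiable proofs of sequential work. ITCS 2013.
18. J. Schneider, R. Wattenhofer. Bounds on contention management algorithms. ISAAC 2009.
19. G. Sharma, C. Busch. A competitive analysis for balanced transactional memory workloads. arXiv:1009.0056, 2010.
20. Y. Sheng, A. Tomasic, T. Zhang, A. Pavlo. Scheduling OLTP transactions via machine learning. arXiv:1903.02990, 2019.
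21. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
22. A. Thomson et al. Calvin: Fast distributed transactions for partitioned database systems. SIGMOD 2012.
23. S. Wadhwa, A. Yaish, F. Zhang, K. Nayak. Perils of parallelism: Transaction fee mechanisms under execution uncertainty. arXiv:2604.04193, 2026.

## Appendix A: Proof of Lemma 6

Choose all values $c_j(v)$ independently and uniformly from $[p]$. Note that $q\le p/\beta$ and $D\le p\le n$.

**(P1).** It suffices to consider sets $I$ of size exactly $q$. A class of size $x\ge2\lambda$ contains at least $x/(4\lambda)$ disjoint subsets of size $2\lambda$. So if (P1) fails for $I$, there are $q$ pairs $(j,S)$ in which $S\subseteq I$ has size $2\lambda$ and is monochromatic under $c_j$, and the sets with the same $j$ are disjoint.

For a fixed such list, these $q$ events are independent, and each has probability $p^{1-2\lambda}$. Hence (P1) fails with probability at most
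$$n^q\big(Dq^{2\lambda}p^{1-2\lambda}\big)^q\le n^q\big(n^2\beta^{-2\lambda}\big)^q\le n^{-q}.$$

**(P2).** Fix $J$ of size $k=2\lambda^2+1$, and expose its $kD$ colors one at a time. The sum in (P2) counts the exposures that repeat an earlier color of the same map. Given the past, each exposure does so with probability at most $2\lambda^2/p$. So the sum reaches $\lambda k$ with probability at most
$$\binom{kD}{\lambda k}\Big(\frac{2\lambda^2}p\Big)^{\lambda k}\le\Big(\frac{2e\lambda D}p\Big)^{\lambda k}\le\beta^{-\lambda k}\le n^{-2k}.$$
There are at most $n^k$ sets $J$. The total failure probability is at most $n^{-q}+n^{-k}<1$. ∎

## Appendix B: Proof of Lemma 9

### B.1 Tools

A binomial variable with mean $M$ is below $M/2$ with probability at most $e^{-M/8}$.

For distributions $Q,Q'$ and an event $E$, data processing and Pinsker's inequality [4] give
$$\mathrm{KL}(Q'\|Q)\ge Q'(E)\ln\frac1{Q(E)}-\ln2,\qquad \mathrm{KL}(Q'\|Q)\ge2\big(Q'(E)-Q(E)\big)^2. \tag{2}$$

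Talagrand's inequality [21] states that in a finite product probability space,
$$\Pr[A]\cdot\Pr[d_T(x,A)\ge t]\le e^{-t^2/4},\qquad d_T(x,A)=\max_{w\ge0,\ \|w\|_2\le1}\ \min_{y\in A}\sum_{i:x_i\ne y_i}w_i .$$

### B.2 One Step

Condition on the history before a step. This fixes the snapshot graph $H$ and the maximizer $P$. Let $\nu(X)$ be the size of a maximum matching of $H[X]$, and put
$$f=\Pr_{I\sim P}[\nu(I_\rho)\ge\mu].$$

**Claim 12.** *If $f\le1/2$, the step commits at least $a/4$ transactions with probability at least $1/3$.*

*Proof.* We can generate $I_\rho$ by thinning the batch $X$ at rate $r/a$. Suppose $\nu(X)\ge a/8$. Then the number of edges of a maximum matching that survive the thinning is binomial, with mean at least $r^2/(8a)\ge2\mu$. It is at least $\mu$ with probability above $9/10$. Therefore $\Pr[\nu(X)\ge a/8]\le5/9$.

Also $\Pr[|X|<a/2]\le e^{-a/8}\le1/9$, since (1) implies $a\ge2^{12}$. If neither event occurs, deleting the endpoints of a maximum matching leaves an independent set of size at least $a/4$. ∎

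**Claim 13.** *Every distribution $P'$ on the current candidates satisfies*
$$\Phi(P)-\Phi(P')\ge\mathrm{KL}(\hat P'\|\hat P)+\frac1\mu\mathrm{KL}(P'\|P).$$

*Proof.* The map $P\mapsto\hat P$ is linear, so both terms of $\Phi$ are concave. The maximizer has full support, since moving mass to a point of probability zero increases $\mathrm{Ent}(P)$ with infinite slope.

If the support of $Q$ contains that of $Q'$, the derivative of $\mathrm{Ent}((1-t)Q+tQ')$ at $t=0$ equals
$$\mathrm{Ent}(Q')-\mathrm{Ent}(Q)+\mathrm{KL}(Q'\|Q).$$
Apply this to both terms of $\Phi$. The derivative of $\Phi$ from $P$ towards $P'$ is at most zero, which is the claim. ∎

**Claim 14.** *If $f>1/2$ and the step probes, then with probability at least $1/2$ the probe lowers the maximum of $\Phi$ by at least $1/128$.*

*Proof.* Call a candidate $I$ *bad* if $\Pr[\nu(I_\rho)\ge\mu]\ge1/8$. Fix a bad $I$. In the product space of samples $I_\rho$, let $A$ be the event that the sample is independent in $H$.

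Take a sample $x$ with $\nu(x)\ge\mu$, and put weight $1/\sqrt{2\mu}$ on each endpoint of a matching of size $\mu$ in $x$. Every $y\in A$ omits an endpoint of each of these edges. So $d_T(x,A)\ge\sqrt{\mu/2}$, and Talagrand's inequality gives $\Pr[A]\le8e^{-\mu/8}$.

A candidate $I$ survives the probe only if $I\cap S$ is independent in $H$, and $I\cap S$ is distributed as $I_\rho$. By Markov's inequality, with probability at least $1/2$ the surviving bad candidates have total $P$-mass at most $16e^{-\mu/8}$. Assume this, and let $P'$ be any distribution on the survivors.

- If $P'$ gives mass at least $1/8$ to bad candidates, the first inequality of (2) gives $\mathrm{KL}(P'\|P)\ge\mu/64-2\ge\mu/128$.
- Otherwise, the event $\nu\ge\mu$ has probability at most $1/8+1/8$ under $\hat P'$, and more than $1/2$ under $\hat P$. The second inequality of (2) gives $\mathrm{KL}(\hat P'\|\hat P)\ge1/8$.

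In both cases, Claim 13 gives $\Phi(P')\le\Phi(P)-1/128$. ∎

### B.3 The Whole Phase

During a phase, $K$ grows and $U$ shrinks. So the family of candidates only shrinks, and the maximum of $\Phi$ never increases. The family is nonempty after every probe, so this maximum is then nonnegative.

A random subset of an $N$-set with expected size $r$ has entropy at most $r\ln(eN/r)$, by subadditivity and concavity. There are at most $\binom Nb\le(2e\chi)^b$ candidates. Hence the maximum starts at no more than
$$\Phi_0=r\ln(eN/r)+\frac b\mu\ln(2e\chi).$$

Award one point to a step that commits at least $a/4$ transactions. Award $Z$ points to a step whose probe lowers the maximum by at least $1/128$. A phase earns at most $4N/a+128Z\Phi_0$ points. By Claims 12 and 14, every step earns at least $1/3$ of a point in conditional expectation. The expected number of steps is therefore at most $12N/a+384Z\Phi_0$.

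A probe has expected size at most $\rho N\le2r\chi\le Zm$, and a batch has expected size $a\le m$. So a step takes at most $(Z+1)/Z+2\le4$ rounds in conditional expectation. Substituting $Z\le1+2r\chi/m$ and $\mu\ge r^2/(32a)$ proves the lemma. ∎

## Appendix C: Proof of Theorem 11

### C.1 The Random Block

Put $\theta=\lfloor\chi/4\rfloor$ and $h=\lfloor\log(n/(4\theta))\rfloor\ge2$. We use $4\theta\cdot2^h$ transactions. The others access nothing and are ignored below.

Partition the transactions into $2^h$ *clusters of level $0$*, each of size $4\theta$. Pair the clusters of level $i$ to form those of level $i+1$, up to level $h$. Color each cluster of level $0$ by an independent uniform bijection to $[4\theta]$, and call the resulting coloring $c$.

Let $\Pi_i$ record the partition of every level-$i$ cluster into unnamed color classes. Given $\Pi_i$, the correspondence between the classes of two sibling level-$i$ clusters is a uniform bijection.

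Let $M=n^2m+n$. For each transaction $t$ and each list $A$ of addresses with answers, choose an independent uniform tag $F(t,A)\in[10M]$. A *certificate of $t$* is a nonzero value encoding $(t,A,F(t,A))$.

Each transaction $t$ owns an object $y_t$. Let $V_i(t)$ be the members of its level-$i$ cluster whose color differs from $c(t)$. For $i=0,1,\dots,h$, transaction $t$ does the following.

1. It reads, in a fixed order, all unread $y_u$ with $u\in V_i(t)$. Let $X\subseteq V_i(t)$ be the transactions with nonzero answers.
2. It checks that the answer for each $u\in X$ is a certificate of $u$. It also checks that $X$ has a linear order $\prec$ with the following property. Whenever the certificate of $u\in X$ records an answer for $y_v$ with $v\in V_i(t)$, this answer equals $t$'s own answer if $v\in X$ and $v\prec u$, and equals $0$ otherwise. If a check fails, $t$ returns $0$ without writing.
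3. It calls a color *open* if some member of $V_i(t)\setminus X$ has that color. If at least $\theta$ colors are open, or $i=h$, it *stops at level $i$*. It then writes to $y_t$, and returns, the certificate for its full list of reads.

A run *reaches level $i$* if it begins iteration $i$. Its behavior through that iteration depends on the random block only through $\Pi_i$ and $F$.

Transactions of the same color never conflict, so the block is $\chi$-colorable. In a serial execution every check succeeds. The last transaction finds no open color and reaches level $h$.

### C.2 Two Likely Events

We consider only the first $n$ rounds. Let $T_i$ be the first of these rounds in which some run reaches level $i$, if there is one.

**No forgery.** A *forgery* occurs if the runtime serves, or announces as a result, a certificate that no run of a completed round has produced. It serves or announces at most $M$ values.

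Consider a modified process whose checks accept only previously produced certificates. It agrees with the real process until the first forgery. In the modified process, a tag affects nothing before its certificate is produced, so each value is a forgery with probability at most $1/(10M)$. Thus a forgery occurs with probability at most $1/10$.

**No alignment.** Fix $i<h$ such that $T_{i+1}$ exists, and call the runs before round $T_{i+1}$ *old*. For a level-$i$ cluster $B$, form a list of sets of color classes of $B$. The list contains:

- the set of all classes;
- for every old run of a member of $B$, the set that it found open at each level where it performed step 3.

The list has at most $2n^2m$ entries. In each entry of size at least $\theta-2$, fix a subset of exactly $\theta-2$ classes, called its *kernel*.

The round $T_{i+1}$, the old runs and the lists are determined by $\Pi_i$, $F$ and the coins. We choose the kernels from this information too. Conditioned on it, the number of colors shared by two kernels of sibling clusters is hypergeometric, with mean at most $\theta/4$. By Hoeffding's bound for sampling without replacement [11], it reaches $\theta/2$ with probability at most $\exp(-2(\theta/4)^2/\theta)=e^{-\theta/8}$.

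A union bound over all levels, siblings and kernels gives $n(2n^2m)^2e^{-\theta/8}$, which is at most $1/10$ for large $C$. So with probability at least $4/5$ there is no forgery, and all such pairs of kernels satisfy
$$|K_1\cup K_2|\ge3\theta/2-4. \tag{3}$$
Assume both events from now on.

### C.3 Each Level Takes Many Rounds

**Claim 15.** *If $0\le i\le h-2$ and $T_{i+2}$ exists, then $T_{i+2}-T_{i+1}\ge\theta/4-2$.*

*Proof.* Take a run of some $t$ that reaches level $i+2$ in round $T_{i+2}$. At level $i+1$ it passed its checks, with some $X$ and $\prec$, and found fewer than $\theta$ open colors. Write $V=V_{i+1}(t)$.

Identify each $u\in X$ with the first run that produced its certificate. Let $O\subseteq X$ be the old members, and call the others *new*. New members ran in rounds $T_{i+1},\dots,T_{i+2}-1$. For a subcluster $D$, let $\mathrm{rem}(D)$ be the set of colors of $(D\cap V)\setminus O$.

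*Views.* Suppose that $u\in X\cap D$ reached the level of $D$, and that $v\in D\cap V$ has a different color. By the check, $u$ read a nonzero value from $y_v$ exactly when $v\in X$ and $v\prec u$. In that case $u$ read the certificate of $v$, so $v$ ran in an earlier round than $u$.

In particular, let $u$ be the $\prec$-last old member of $D$. If $u$ reached the level of $D$, then among these $v$ it read nonzero values exactly for the old ones. So the set $L$ that it found open in $D$ satisfies
$$L\setminus\{c(t)\}=\mathrm{rem}(D)\setminus\{c(u)\}. \tag{4}$$

*Choosing a subcluster.* Let $B$ be either child of the level-$(i+1)$ cluster of $t$. Some subcluster $D\subseteq B$ has $|\mathrm{rem}(D)|\ge\theta-1$. If $B$ has no old member, then $B$ itself works. Otherwise, its last old member stopped at a level at most $i$, with at least $\theta$ open colors. By (4), the cluster in which it stopped works.

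Choose such a $D$ minimal under inclusion. We associate with it a kernel $K$ from the list of $B$.

- If $D$ has no old member, let $K$ be the kernel of the set of all classes.
- Otherwise, let $u$ be the last old member of $D$. By (4) and minimality, $u$ did not stop in a proper subcluster of $D$. So it reached the level of $D$, and by (4) it found at least $\theta-2$ colors open there. Let $K$ be the kernel of that set. Note that $c(u)\notin K$.

In both cases $K\setminus\{c(t)\}\subseteq\mathrm{rem}(D)$.

*A chain of new runs.* Let $v\in D$ be a new member with $c(v)\in K$. Then $v$ follows all old members of $D$ in $\prec$. This is vacuous in the first case. In the second, $v\prec u$ would mean that $u$ read the certificate of $v$, making $v$ old.

Hence, in any proper subcluster $D'\subset D$ containing $v$, the colors that $v$ finds open lie in $\mathrm{rem}(D')\cup\{c(t)\}$. By minimality, there are at most $\theta-1$ of them. So $v$ reached the level of $D$. It follows that, of two such new members with different colors, the later in $\prec$ read the certificate of the earlier. They therefore ran in different rounds.

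*Counting.* The two children give pairs $(D_1,K_1)$ and $(D_2,K_2)$. At most $\theta$ colors equal $c(t)$ or are open for $t$ at level $i+1$. By (3), one kernel, say $K_1$, contains at least $\theta/4-2$ other colors.

Each of these colors lies in $\mathrm{rem}(D_1)$ and is not open for $t$. It is therefore the color of a new member in $D_1$. These members ran in distinct rounds among $T_{i+1},\dots,T_{i+2}-1$, which proves the claim. ∎

### C.4 Conclusion

Suppose that the runtime finishes within $n$ rounds. Its announcement contains the certificate of the last transaction. Since there is no forgery, some run produced this certificate, and that run reached level $h$. By Claim 15, the latency is at least $(h-1)(\theta/4-2)$. The same bound holds if the runtime takes more than $n$ rounds.

Thus the expected latency, over the block and the coins, is at least
$$\tfrac45(h-1)(\theta/4-2)=\Omega\big(\chi\log(n/\chi)\big).$$
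Some fixed block attains this expectation. ∎
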